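# A SHORT PROOF OF A SECOND ORDER SUFFICIENT CONDITION FOR METRIC ψ-REGULARITY OF SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a convex admissible function and let $f$ be a proper lower semicontinuous function on $\mathbb R^n$ which is $\psi$-prox-regular and subdifferentially continuous at $(\bar x,0)\in\operatorname{gph}(\partial f)$. Zheng, Zhu and Ng showed that a $\psi$-weighted positive definiteness condition on the second order subdifferential makes $\partial f$ metrically $\psi$-regular at this point. We prove their theorem, with explicit constants, by minimizing one explicit function over a compact set. No variational principle or subdifferential sum rule is needed. As an application, we derive stable well-posedness from the same hypotheses.

*2020 Mathematics Subject Classification.* 49J52, 49J53, 49K40, 90C31.

*Key words and phrases.* Metric regularity, second order subdifferential, quadratic penalty, stable well-posedness.

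## 1. Introduction

An error $y$ in the gradient of an objective function $f$ amounts to replacing $f$ by the tilted function
$$f_y(x):=f(x)-\langle y,x\rangle .$$
One therefore wants conditions under which a minimizer of $f$ survives small tilts. In 1998, Poliquin and Rockafellar [13] introduced tilt stability and, for prox-regular and subdifferentially continuous functions on $\mathbb R^n$, characterized it through the second order subdifferential $\partial^2f$. Uniform quadratic growth of the functions $f_y$ was studied by Bonnans and Shapiro [2]. It was linked to strong metric regularity of $\partial f$ by Aragón Artacho and Geoffroy [1] in the convex case, and by Drusvyatskiy and Lewis [6] beyond it.

In 2017, Zheng and Zhu [16] allowed general growth rates. A nondecreasing function $\varphi:\mathbb R_+\to\mathbb R_+$ is *admissible* if it vanishes at $0$ and nowhere else. *The function $f$ has stable local well-posedness at $\bar x$ with respect to $\varphi$ ($\varphi$-SLWP) if, for some $\gamma,\sigma,c,\tau>0$ and some mapping $\Theta:B(0,\sigma)\to B(\bar x,\gamma)$ with $\Theta(0)=\bar x$,*
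$$\varphi(c\|x-\Theta(y)\|)\le\tau\big(f_y(x)-f_y(\Theta(y))\big)\qquad\forall (x,y)\in B(\bar x,\gamma)\times B(0,\sigma).\tag{1.1}$$
For a convex admissible function $\psi$, they considered the following second order condition at $(\bar x,0)\in\operatorname{gph}(\partial f)$; the notation is explained in Section 2.

**(S)** *There exist $\kappa,r>0$ such that*
$$\kappa\|h\|^2\,\psi'_+\big(d(x,(\partial f)^{-1}(v-h))\big)\le\langle z,h\rangle$$
*whenever $x\in B(\bar x,r)$, $v\in\partial f(x)\cap B(0,r)$, $h\in B(0,r)$ and $z\in\partial^2f(x,v)(h)$.*

In 2019, Zheng, Zhu and Ng [17, Theorem 3.5] obtained the following result.

**Theorem 1.1.** *Let $\psi$ be a convex admissible function. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be proper and lower semicontinuous, and both $\psi$-prox-regular and subdifferentially continuous at $(\bar x,0)\in\operatorname{gph}(\partial f)$. If* (S) *holds, then $\partial f$ is metrically $\psi$-regular at $(\bar x,0)$.*

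Their proof is modelled on [16, Proposition 6.1], and we know of no other. It takes a sequence of counterexamples, applies Ekeland's principle to each of them with a sequence of norms, passes to a limit, and uses a nonsmooth sum rule. This gives the regularity estimate for right-hand sides in the local range of $\partial f$. A second variational argument then shows that this range is a neighborhood of $0$. General nonlinear regularity and subregularity criteria can be found in [8, 10, 15]. The usual route to coderivative criteria, laid out for the linear case in [4], also passes through Ekeland's principle and a sum rule.

In this paper we prove Theorem 1.1 by minimizing
$$(u,v)\mapsto\|v-y\|+\frac{\kappa\psi(t)}{2t^2}\|u-x\|^2$$
over a compact piece of $\operatorname{gph}(\partial f)$. Unless $v=y$, this function is differentiable at the minimizer, and its gradient can be inserted directly into (S). Solvability of $y\in\partial f(u)$ and the distance estimate come out together.

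Minimizing the residual $\|v-y\|$ on the graph is standard and is done in [17]. Replacing Ekeland's principle by compactness, or by smooth penalties, is also an old idea; see Hiriart-Urruty [7], Borwein and Preiss [3], and Mordukhovich's method of metric approximations [11]. Our contribution is the observation that one penalty, with the above weight, proves all of Theorem 1.1.

After that proof, and separately from it, we show that the hypotheses of Theorem 1.1 imply strong metric $\psi$-regularity of $\partial f$ and $\varphi$-SLWP with $\varphi(t)=\int_0^t\psi(s)\,ds$. We also recover [17, Corollary 3.6], which assumes a hypomonotonicity property in place of subdifferential continuity.

## 2. Preliminaries

The norm is Euclidean, and $B(x,r)$ and $B[x,r]$ are the open and closed balls. Throughout, $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous, $0\in\partial f(\bar x)$, and $\psi$ is a convex admissible function with right derivative $\psi'_+$.

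We put $d(x,\emptyset)=+\infty$ and $\psi'_+(+\infty)=\sup_t\psi'_+(t)$. Thus (S) also applies when $(\partial f)^{-1}(v-h)$ is empty. It is used in this way at the end of the proof of [17, Theorem 3.5], and $f\equiv0$ shows that this case cannot be left out. By convexity,
$$\psi(t)\le\psi(1)t\quad(0\le t\le1),\qquad 0<\frac{\psi(t)}t\le\psi'_+(s)\quad(0<t<s\le+\infty).\tag{2.1}$$

As in [17], $\partial f$ is the Clarke–Rockafellar subdifferential, empty outside $\operatorname{dom}(f)$. We use only that $\partial f(x)$ contains every *Fréchet subgradient*, that is, every $v$ with
$$f(x')\ge f(x)+\langle v,x'-x\rangle-o(\|x'-x\|).$$
So the proofs apply to the limiting subdifferential as well. The second order subdifferential is
$$\partial^2f(x,v)(h):=\{z:\ (z,-h)\in N(\operatorname{gph}(\partial f),(x,v))\}.$$
Of the normal cone $N(S,q)$, limiting or Clarke, we use only that it is a cone containing every *Fréchet normal*, that is, every $\zeta$ with $\langle\zeta,q'-q\rangle\le o(\|q'-q\|)$ for $q'\in S$. In particular, by the definition of the derivative,
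$$-\nabla g(q)\in N(S,q)\quad\text{if $q$ minimizes $g$ locally on $S$ and $g$ is differentiable at $q$.}\tag{2.2}$$

A multifunction $F$ is *metrically $\psi$-regular* at $(\bar x,0)\in\operatorname{gph}(F)$ if, for some $c,\tau>0$,
$$\psi\big(c\,d(x,F^{-1}(y))\big)\le\tau\,d(y,F(x))\qquad\text{for all $(x,y)$ near $(\bar x,0)$.}$$
It is *strongly* metrically $\psi$-regular there if, in addition, for some $\gamma>0$ the set $F^{-1}(y)\cap B(\bar x,\gamma)$ is a singleton for all $y$ near $0$.

The function $f$ is *$\psi$-prox-regular* at $(\bar x,0)$ if, for some $\rho,\eta>0$,
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\rho\,\psi(\|x'-x\|)\|x'-x\|\tag{2.3}$$
whenever $x,x'\in B(\bar x,\eta)$, $v\in\partial f(x)\cap B(0,\eta)$ and $f(x)<f(\bar x)+\eta$. The case $\psi(t)=t$ is *prox-regularity*, and by (2.1) every other case implies it. The function is *subdifferentially continuous* at $(\bar x,0)$ if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,0)$ in $\operatorname{gph}(\partial f)$. In that case the restriction on $f(x)$ in (2.3) can be dropped after decreasing $\eta$.

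## 3. Main result

We prove Theorem 1.1 in the following quantitative form.

**Theorem 3.1.** *Under the hypotheses of Theorem 1.1, with $\kappa$ as in* (S), *there exists $\delta>0$ such that*
$$\kappa\,\psi\Big(\tfrac12\,d\big(x,(\partial f)^{-1}(y)\big)\Big)\le2\,d(y,\partial f(x))\qquad\forall(x,y)\in B(\bar x,\delta)\times B(0,\delta).\tag{3.1}$$

*Proof.* Write $F:=\partial f$. Choose $a\in(0,r/2)$ so small that (2.3) holds for all $x'\in B(\bar x,3a)$ and all $(x,v)$ in
$$\Omega:=\operatorname{gph}(F)\cap\big(B[\bar x,2a]\times B[0,2a]\big).$$
By lower semicontinuity, (2.3) persists for $(x,v)$ in the closure of $\Omega$, and it makes $v$ a Fréchet subgradient at $x$. Hence $\Omega$ is compact, as observed in [17].

Fix $b\in(0,a]$ with $\kappa\psi(b)\le2a$. We claim that, for $x\in B(\bar x,a)$, $y\in B(0,a)$ and $0<t\le b$,
$$2\,d(y,F(x))<\kappa\psi(t)\quad\Longrightarrow\quad d(x,F^{-1}(y))<2t.\tag{3.2}$$
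Put $\varepsilon:=\kappa\psi(t)/2\le a$ and take $w\in F(x)$ with $\|w-y\|<\varepsilon$. Then $(x,w)\in\Omega$. Let $(u,v)$ be a minimizer on $\Omega$ of
$$g(u,v):=\|v-y\|+\frac{\varepsilon}{t^2}\|u-x\|^2 .$$
Since $g(u,v)\le g(x,w)<\varepsilon$, we have $\|v-y\|<\varepsilon\le a$ and $\|u-x\|<t\le a$. So $(u,v)$ lies in $B(\bar x,2a)\times B(0,2a)$ and minimizes $g$ locally on $\operatorname{gph}(F)$.

Suppose that $d(x,F^{-1}(y))\ge2t$, the value $+\infty$ being allowed. Then $d(u,F^{-1}(y))>t$. In particular $h:=v-y\ne0$, so $g$ is differentiable at $(u,v)$. Multiplying (2.2) by $\|h\|$ gives
$$z:=\frac{2\varepsilon\|h\|}{t^2}(x-u)\in\partial^2f(u,v)(h).$$
As $v-h=y$, it follows from (2.1) and (S) that
$$\kappa\|h\|^2\frac{\psi(t)}t\le\langle z,h\rangle<\frac{2\varepsilon\|h\|^2}{t}=\kappa\|h\|^2\frac{\psi(t)}t .$$
This contradiction proves (3.2).

Let $\delta:=\min\{b,\kappa\psi(b/2)/2\}$ and $(x,y)\in B(\bar x,\delta)\times B(0,\delta)$. Since $0\in F(\bar x)$, applying (3.2) to $(\bar x,y,b/2)$ gives $d(\bar x,F^{-1}(y))<b$. Hence $t:=\frac12d(x,F^{-1}(y))<b$. If $t=0$, then (3.1) is trivial. Otherwise the conclusion of (3.2) fails for this $t$, so its premise fails, which is (3.1). $\square$

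This completes the proof of Theorem 1.1. Prox-regularity and subdifferential continuity served only to make $\Omega$ closed, so the same argument covers the closed graph setting of [16, Proposition 6.1]. Also, (S) was needed only for Fréchet normals $(z,-h)$.

We now turn to the application to stable well-posedness. **From here on we normalize $\bar x=0$ and $f(0)=0$.** The next lemma is due to Poliquin and Rockafellar [12] (see also [14, Proposition 13.37]). We include a proof that covers our choice of $\partial f$.

**Lemma 3.2.** *Let $f$ be prox-regular at $(0,0)$, and choose $\rho,a>0$ such that*
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\rho\|x'-x\|^2\qquad\forall x'\in B[0,a],\ (x,v)\in\Gamma,\tag{3.3}$$
*where $\Gamma:=\{(x,v)\in\operatorname{gph}(\partial f):\|x\|<a,\ \|v\|<a,\ f(x)<a\}$. Put $\lambda:=1/(4\rho)$ and*
$$e(p):=\min_{\|x\|\le a}\big\{f(x)+2\rho\|x-p\|^2\big\}.$$
*Then, for each $p$ in some open ball $U$ centered at $0$, exactly one point $(P(p),V(p))\in\Gamma$ satisfies $P(p)+\lambda V(p)=p$. The mappings $P$ and $V$ are Lipschitz and vanish at $0$, and*
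$$e=f\circ P+\tfrac\lambda2\|V\|^2,\qquad\nabla e=V\qquad\text{on }U.\tag{3.4}$$

*Proof.* Let $x$ attain $e(p)$. By (3.3) at $(0,0)$ we have $f(x)\ge-\rho\|x\|^2$. Together with $e(p)\le2\rho\|p\|^2$, this gives $\|x\|\le4\|p\|$ and $f(x)\le2\rho\|p\|^2$. So for small $p$ the point $x$ is interior to $B[0,a]$, the vector $v:=(p-x)/\lambda$ is a Fréchet subgradient at $x$, and $(x,v)\in\Gamma$.

For $(x,v),(x',v')\in\Gamma$, adding two instances of (3.3) gives
$$\big\langle(x'+\lambda v')-(x+\lambda v),\,x'-x\big\rangle\ge\tfrac12\|x'-x\|^2 .$$
This yields uniqueness and the Lipschitz property, and hence $P(0)=V(0)=0$ and the first identity in (3.4). Finally, using $P(p)$ as a competitor for $e(q)$ gives
$$e(q)\le e(p)+\langle V(p),q-p\rangle+2\rho\|q-p\|^2 .$$
Exchanging $p$ and $q$ and using the continuity of $V$, we get $\nabla e=V$. $\square$

The following proposition is essentially one direction of the second order characterization of variational convexity by Khanh, Mordukhovich and Phat [9]. The route through the convexity of $e$ is also theirs.

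**Proposition 3.3.** *Let $f$ be prox-regular and subdifferentially continuous at $(0,0)$. Suppose that $\langle z,h\rangle\ge0$ whenever $z\in\partial^2f(x,v)(h)$ and $(x,v)\in\operatorname{gph}(\partial f)$ is near $(0,0)$. Then, for some $\eta>0$,*
$$f(x')\ge f(x)+\langle v,x'-x\rangle\qquad\forall x,x'\in B(0,\eta),\ v\in\partial f(x)\cap B(0,\eta).\tag{3.5}$$

*Proof.* We use Lemma 3.2. By subdifferential continuity, $\Gamma$ coincides with $\operatorname{gph}(\partial f)$ in an open neighborhood $W$ of $(0,0)$, in which we may assume that the hypothesis on $\partial^2 f$ holds. Shrink $U$ so that $(P,V)$ maps $U$ into $W$.

Suppose that $V$ has derivative $A$ at $p\in U$, and write $(x,v):=(P(p),V(p))$. Given $k\in\mathbb R^n$, put $z:=A^{\mathsf T}k$ and $h:=k-\lambda z$. Every $(x',v')\in\operatorname{gph}(\partial f)$ near $(x,v)$ satisfies $v'=V(p')$ with $p':=x'+\lambda v'$, and so
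$$\langle z,x'-x\rangle-\langle h,v'-v\rangle=\big\langle k,\,A(p'-p)-V(p')+V(p)\big\rangle=o(\|p'-p\|).$$
Thus $(z,-h)$ is a Fréchet normal, and $\langle Ak,k\rangle=\langle z,h\rangle+\lambda\|z\|^2\ge0$.

By Rademacher's theorem, the Lipschitz mapping $V=\nabla e$ is differentiable almost everywhere. The mollifications of $e$ therefore have positive semidefinite Hessians, so $e$ is convex on $U$. For small $x'$ and small $(x,v)\in\operatorname{gph}(\partial f)$, (3.4) now gives
$$f(x')+\tfrac\lambda2\|v\|^2\ge e(x'+\lambda v)\ge e(x+\lambda v)+\langle v,x'-x\rangle=f(x)+\tfrac\lambda2\|v\|^2+\langle v,x'-x\rangle.\qquad\square$$

Following [17], given $\xi:\mathbb R_+\to\mathbb R_+$, we call $\partial f$ *$\xi$-D-hypomonotone* at $(0,0)$ if, for some $\beta>0$ and some neighborhood $W$ of $(0,0)$,
$$\langle v-v',x-x'\rangle\ge-\beta\,\xi(\|v-v'\|)\|v-v'\|\qquad\forall(x,v),(x',v')\in\operatorname{gph}(\partial f)\cap W.\tag{3.6}$$
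Corollary 3.6 of [17] assumes this property but does not list subdifferential continuity, although it is deduced from Theorem 1.1. The next proposition is needed only to cover that statement as printed. It uses Borsuk's theorem [5, Theorem 4.1]: a continuous odd mapping from a closed ball of $\mathbb R^n$ centered at $0$ into $\mathbb R^n$, with no zero on the boundary, has odd Brouwer degree with respect to $0$.

**Proposition 3.4.** *Let $\xi$ be nondecreasing with $\xi(t)\to0$ as $t\downarrow0$. If $f$ is prox-regular and $\partial f$ is $\xi$-D-hypomonotone at $(0,0)$, then $f$ is subdifferentially continuous at $(0,0)$.*

*Proof.* For $t>0$ put $\omega(t):=t+\frac\beta t\int_t^{2t}\xi(s)\,ds$. Then $\omega$ is continuous, $\omega(t)>\beta\xi(t)$, and $\omega(t)\to0$ as $t\downarrow0$. So the mapping
$$H(x,v):=x+\omega(\|v\|)\frac v{\|v\|}\quad(v\ne0),\qquad H(x,0):=x,$$
is continuous and odd. By (3.6),
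$$H(q-q')\ne0\qquad\text{for distinct }q,q'\in\operatorname{gph}(\partial f)\cap W.\tag{3.7}$$

Let $G:=(P,V)$ be the injective mapping from Lemma 3.2, and let $D\subset U$ be a closed ball centered at $0$ with $G(D)\subset W$. By (3.7), the homotopy
$$p\mapsto H\big(G(p)-G(-sp)\big),\qquad0\le s\le1,$$
has no zero on the boundary of $D$. It joins $H\circ G$ to an odd mapping, so $H\circ G$ has nonzero degree.

The degree is stable under small uniform perturbations. Hence, for every sufficiently small $q\in\operatorname{gph}(\partial f)$, the mapping $H(G(\cdot)-q)$ has a zero in $D$, and (3.7) gives $q\in G(D)$. The conclusion follows because $D$ can be arbitrarily small and $f\circ P$ is continuous by (3.4). $\square$

We can now pass from regularity to growth. For convex functions this passage is known from [1, 16]; inequality (3.5) takes the place of convexity here.

**Corollary 3.5.** *Let $f$ be $\psi$-prox-regular at $(0,0)$ and satisfy* (S). *Assume one of the following:*

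(i) *$f$ is subdifferentially continuous at $(0,0)$;*

(ii) *$\partial f$ is $\xi$-D-hypomonotone at $(0,0)$ for some nondecreasing $\xi$ with $\xi(t)\to0$ as $t\downarrow0$.*

*Then $\partial f$ is strongly metrically $\psi$-regular at $(0,0)$, and $f$ has $\varphi$-SLWP at $0$ with $\varphi(t):=\int_0^t\psi(s)\,ds$. In* (1.1) *one may take $c=1/4$ and $\tau=2/\kappa$.*

*Proof.* By Proposition 3.4 we may assume (i). Then Theorem 3.1 applies. So does Proposition 3.3, since (S) and positive homogeneity give $\langle z,h\rangle\ge0$ for all $h$. Write $F:=\partial f$, and choose $\eta>0$ such that (3.5) holds and (3.2) holds whenever $\|x\|,\|y\|<\eta$ and $0<t<\eta$. Fix $\gamma\in(0,\eta/2)$ with $\kappa\psi(\gamma)\le\eta$, and put $\sigma:=\kappa\psi(\gamma/2)/2\le\eta/2$.

Let $\|y\|<\sigma$. Applying (3.2) to $(0,y,\gamma/2)$ shows that $F^{-1}(y)\cap B(0,\gamma)$ is nonempty. Let $x$ be any of its points, let $x'\in B(0,\gamma)\setminus\{x\}$, and set
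$$s:=\|x'-x\|,\qquad\mu:=\frac\kappa4\,\psi\Big(\frac s4\Big),\qquad y':=y+\frac\mu s(x'-x).$$
Then $\|y'\|<\eta$ and $2d(y',F(x))\le2\mu<\kappa\psi(s/4)$. By (3.2) there is $u\in F^{-1}(y')$ with $\|u-x\|<s/2$; in particular $\|u\|<2\gamma<\eta$. Using (3.5) at $(u,y')$ and then at $(x,y)$, we get
$$f(x')\ge f(u)+\langle y',x'-u\rangle\ge f(x)+\langle y,u-x\rangle+\langle y',x'-u\rangle .$$
Since $\varphi(t)\le t\psi(t)$, it follows that
$$f_y(x')-f_y(x)\ge\langle y'-y,x'-u\rangle\ge\frac{\mu s}2\ge\frac\kappa2\,\varphi\Big(\frac s4\Big)>0.\tag{3.8}$$
Thus $x$ is the unique minimizer of $f_y$ on $B(0,\gamma)$. Hence $F^{-1}(y)\cap B(0,\gamma)$ is a singleton $\{\Theta(y)\}$, and $\Theta(0)=0$. Together with Theorem 3.1 this gives strong metric $\psi$-regularity, and (3.8) is (1.1). $\square$

Case (ii) contains [17, Corollary 3.6]. Case (i) shows that no D-hypomonotonicity assumption has to be added to the hypotheses of Theorem 1.1. In both cases the local minimality of $\bar x$ is a conclusion.

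## References

[1] F. J. Aragón Artacho and M. H. Geoffroy, *Characterization of metric regularity of subdifferentials*, J. Convex Anal. **15** (2008), 365–380.

[2] J. F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[3] J. M. Borwein and D. Preiss, *A smooth variational principle with applications to subdifferentiability and to differentiability of convex functions*, Trans. Amer. Math. Soc. **303** (1987), 517–527.

[4] N. D. Cuong and A. Y. Kruger, *Uniform regularity of set-valued mappings and stability of implicit multifunctions*, arXiv:2001.07609.

[5] K. Deimling, *Nonlinear Functional Analysis*, Springer, Berlin, 1985.

[6] D. Drusvyatskiy and A. S. Lewis, *Tilt stability, uniform quadratic growth, and strong metric regularity of the subdifferential*, SIAM J. Optim. **23** (2013), 256–267.

[7] J.-B. Hiriart-Urruty, *A short proof of the variational principle for approximate solutions of a minimization problem*, Amer. Math. Monthly **90** (1983), 206–207.

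[8] A. D. Ioffe, *Nonlinear regularity models*, Math. Program. **139** (2013), 223–242.

[9] P. D. Khanh, B. S. Mordukhovich and V. T. Phat, *Variational convexity of functions and variational sufficiency in optimization*, SIAM J. Optim. **33** (2023), 1121–1158; arXiv:2208.14399.

[10] A. Y. Kruger, *Nonlinear metric subregularity*, arXiv:1502.06159.

[11] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation I*, Springer, Berlin, 2006.

[12] R. A. Poliquin and R. T. Rockafellar, *Prox-regular functions in variational analysis*, Trans. Amer. Math. Soc. **348** (1996), 1805–1838.

[13] R. A. Poliquin and R. T. Rockafellar, *Tilt stability of a local minimum*, SIAM J. Optim. **8** (1998), 287–299.

[14] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[15] X. Y. Zheng and J. Zhu, *Generalized metric subregularity and regularity with respect to an admissible function*, SIAM J. Optim. **26** (2016), 535–563.

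[16] X. Y. Zheng and J. Zhu, *Stable well-posedness and tilt stability with respect to admissible functions*, ESAIM Control Optim. Calc. Var. **23** (2017), 1397–1418.

[17] X. Y. Zheng, J. Zhu and K. F. Ng, *Second order sufficient conditions for stable well-posedness of φ-prox-regular functions*, Pure Appl. Funct. Anal. **4** (2019), 137–150.
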